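# Unbalanced minibatch Optimal Transport; short proofs of the deviation and gradient theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport losses between large datasets are often replaced by averages over minibatches. Fatras, Séjourné, Courty and Flamary justified this practice for unbalanced transport with two theorems: a deviation bound, and an exchange of generalized gradients and expectations. We give short, self-contained proofs of both. The deviation bound follows, with better constants, from one four-line computation that needs no inequality for U-statistics and no splitting of the error. The gradient theorem follows from one envelope formula for random transport plans, and needs none of Clarke's theorems on composition, maxima or integration.

## 1. Introduction

Many learning tasks are solved by minimizing a discrepancy between a model and an empirical distribution. Optimal transport (OT) provides discrepancies that reflect the geometry of the data, but they are expensive on large samples. A cheaper substitute needs two guarantees. Its value should be close to its population counterpart, and its stochastic gradients should be unbiased.

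**Minibatch Optimal Transport.** A common substitute is the mean transport cost of $k$ random pairs of minibatches of size $m$, taken from two samples of size $n$. Both guarantees were studied for balanced OT by Fatras et al. (2020; 2021a). They were extended to unbalanced OT (UOT) in Theorems 1 and 2 of Fatras et al. (2021b), cited below as [FSCF]. The proofs there pass through seven auxiliary lemmas, and import their central steps from the theory of U-statistics and from nonsmooth analysis.

**Contributions and outline of the paper.** We regard the deviation bound as the main theorem of [FSCF], and we prove the gradient theorem as well. Three observations shorten the arguments:

*i)* Jensen's inequality compares the estimator directly with a mean of draws from $\lfloor n/m\rfloor$ independent values. The complete U-statistic never has to be studied.

*ii)* Truncating the entries of a plan does not increase its energy. This replaces the coercivity and local compactness analysis.

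*iii)* The expected UOT loss is itself a minimum, over random plans. One envelope formula therefore computes both sides of the gradient identity.

Section 2 reviews earlier work. Section 3 explains why the usual error splitting misses the announced constant. Section 4 states the results, and the supplementary material contains their complete proofs.

**Notations.** The cost $c:\mathbb R^d\times\mathbb R^d\to[0,\infty)$ is continuous, with $c(x,x)=0$. For two $m$-tuples $X,Y$ of points, $C(X,Y)=(c(x_i,y_j))_{i,j}$. A minibatch carries the weights $u=(a,\dots,a)\in\mathbb R^m$, where $a>0$, with total mass $\mu=ma$. Probability weights correspond to $\mu=1$. We write $\langle\cdot,\cdot\rangle$ for the Frobenius product, $\|C\|=\sum_{i,j}|C_{ij}|$, $\mathbf 1$ for a vector of ones, and $\Pi_{(i)}$ for row $i$ of $\Pi$.

## 2. Related work and background

This section defines the losses and describes the known approaches to the two theorems.

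**Unbalanced Optimal Transport.** UOT penalizes the marginals of a plan instead of prescribing them (Liero et al., 2018). Fix $\tau>0$, $\varepsilon\ge0$ and a convex, lower semicontinuous $\phi:[0,\infty)\to[0,\infty]$ with $\phi(1)=0$. Let $\psi(x)=x\log x-x+1$. For nonnegative $m\times m$ matrices $\Pi$ and $C$, set

$$
R(\Pi)=\varepsilon a^2\sum_{i,j}\psi\Big(\frac{\Pi_{ij}}{a^2}\Big)+\tau a\sum_i\phi\Big(\frac{(\Pi\mathbf 1)_i}{a}\Big)+\tau a\sum_j\phi\Big(\frac{(\Pi^\top\mathbf 1)_j}{a}\Big),
$$

$$
\mathrm{OT}(C)=\inf_{\Pi\ge0}\ \langle C,\Pi\rangle+R(\Pi).\tag{1}
$$

The function $R$ is nonnegative, convex and lower semicontinuous. The kernel $h(X,Y)$ is either $\mathrm{OT}(C(X,Y))$, in which case we write $h=\mathrm{OT}$, or the Sinkhorn divergence (Séjourné et al., 2019),

$$
S(X,Y)=\mathrm{OT}(C(X,Y))-\tfrac12\mathrm{OT}(C(X,X))-\tfrac12\mathrm{OT}(C(Y,Y)).
$$

The usual mass correction in $S$ vanishes because the two masses agree.

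**Concentration of U-statistics.** The minibatch estimator is an incomplete U-statistic (Blom, 1976). The standard analysis bounds the complete statistic by the inequality of Hoeffding (1963, Section 5), bounds the subsampling error separately, and takes a union bound. It is used by Clémençon et al. (2016), Fatras et al. (2020) and [FSCF], and it is the simplest earlier argument we know.

Other works pursue different refinements. Maurer (2022) obtains variance-dependent bounds by controlling the overlaps of the random subsets. Ke (2026) treats arbitrary designs through edge colourings. For complete statistics, Wang et al. (2017) and Ai et al. (2026) replace $\lfloor n/m\rfloor$ by $n/m$.

Our ingredients are all due to Hoeffding: his exponential lemma, and the combination of disjoint blocks with Jensen's inequality. What changes is that we apply them directly to the incomplete statistic.

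**Generalized gradients.** The argument in [FSCF], which follows Fatras et al. (2021a), combines a Danskin-type theorem with Clarke's chain rule and his theorem on integral functionals (Clarke, 1990, Theorems 2.3.9 and 2.7.2). We invoke none of these results, but we borrow two classical ideas. One is the two-sided comparison behind the theorem of Danskin (1967). The other is the interchange of minimization and integration (Rockafellar and Wets, 1998, Theorem 14.60). The parts we need are proved below.

## 3. Minibatch UOT and the union bound

This section shows what is lost by splitting the error. It is not used in the proofs.

Let $q=\lfloor n/m\rfloor$ and $L=\log(2/\delta)$, and suppose that $h$ takes values in $[0,1]$. The deviation announced in [FSCF] at confidence $1-\delta$ is
$$t=\sqrt{L/(2q)}+\sqrt{2L/k}.$$
Their Lemmas 5 and 6 give these two terms, each with failure probability $\delta$. Adding them yields confidence $1-2\delta$.

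A different split $t=t_1+t_2$ does not repair this. Hoeffding's two inequalities bound the failure probability by $2e^{-2qt_1^2}+2e^{-2kt_2^2}$. For this to be at most $\delta$, we need $t_1\ge\sqrt{L/(2q)}$, and the second term is then at least $2e^{-4L}=\delta^4/8$. The first term is at least $2e^{-2qt^2}$, which tends to $\delta$ as $k\to\infty$. So no split works for large $k$. Treating both sources of randomness in one computation avoids this loss.

## 4. Unbalanced Minibatch Optimal Transport

We define the estimators, then state the deviation bounds and the gradient identity.

### 4.1 Minibatch estimation

Let $X\sim\alpha^{\otimes n}$ and $Y\sim\beta^{\otimes n}$ be independent samples from two compactly supported laws, and let $1\le m\le n$. Let $\Gamma$ be the set of pairs $(I,J)$, where each of $I$ and $J$ is an $m$-tuple of distinct indices in $\{1,\dots,n\}$. The population loss $E_h=\mathbb E\,h(X_I,Y_J)$ does not depend on $(I,J)$.

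**Definition 1 (Minibatch loss and plans).** Draw $(I_1,J_1),\dots,(I_k,J_k)$ uniformly from $\Gamma$, independently of each other and of the data. For each $(I,J)\in\Gamma$, let $\Pi_{I,J}$ be any optimal plan for $C(X_I,Y_J)$, placed in rows $I$ and columns $J$ of an otherwise zero $n\times n$ matrix. Set

$$
\widetilde h_k^m=\frac1k\sum_{l=1}^k h(X_{I_l},Y_{J_l}),\qquad
\widetilde\Pi_k^m=\frac1k\sum_{l=1}^k\Pi_{I_l,J_l},\qquad
\overline\Pi^m=\frac1{|\Gamma|}\sum_{(I,J)\in\Gamma}\Pi_{I,J}.
$$

The next lemma shows that optimal plans exist, with no growth condition on $\phi$.

**Lemma 1 (Truncation).** *Let $\rho=\max(a,a^2)$ and $Q=[0,\rho]^{m\times m}$. For every $C\ge0$, the infimum (1) is finite and attained in $Q$. Moreover, $|\mathrm{OT}(C)-\mathrm{OT}(C')|\le\rho\|C-C'\|$ for all $C,C'\ge0$.*

### 4.2 Deviation bounds

Let $c_{\max}$ bound $c$ on pairs of points of $\operatorname{supp}\alpha\cup\operatorname{supp}\beta$. Testing (1) with $\Pi=uu^\top$ gives
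$$0\le\mathrm{OT}\le M_0:=\mu^2c_{\max}+2\tau\mu\,\phi(\mu),\qquad\text{hence}\qquad -M_0\le S\le M_0.$$
In the next theorem one may therefore take $M=M_0$ for $\mathrm{OT}$ and $M=2M_0$ for $S$. These are exactly the constants of [FSCF, Lemma 2.1]. When $h\ge0$, any upper bound on $h$ will do.

**Theorem 1 (Deviation bound).** *Let $\delta\in(0,1)$ and $k\ge1$. Suppose that $h\in\{\mathrm{OT},S\}$ takes its values on minibatches in an interval of length $M$. With probability at least $1-\delta$,*

$$
|\widetilde h_k^m-E_h|\le M\sqrt{\frac{\log(2/\delta)}2\Big(\frac1{\lfloor n/m\rfloor}+\frac1k\Big)}.\tag{2}
$$

*Let $\mathfrak M$ be the largest mass of the plans $\Pi_{I,J}$, or any larger number. For each $1\le i\le n$, with probability at least $1-\delta$,*

$$
\big|(\widetilde\Pi_k^m)_{(i)}\mathbf 1-(\overline\Pi^m)_{(i)}\mathbf 1\big|\le\mathfrak M\sqrt{\frac{\log(2/\delta)}{2k}}.\tag{3}
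$$

The right-hand sides stated in [FSCF, Theorem 1] are

$$
M\left(\sqrt{\frac{\log(2/\delta)}{2\lfloor n/m\rfloor}}+\sqrt{\frac{2\log(2/\delta)}k}\right)
\qquad\text{and}\qquad
\mathfrak M\sqrt{\frac{2\log(2/\delta)}k}.
$$

The first dominates (2), because $\sqrt{x+y}\le\sqrt x+\sqrt y$. The second is twice (3). Thus that theorem holds in full, at its stated confidence level.

### 4.3 Unbiased gradients

We need only the definitions from Clarke (1990). For a locally Lipschitz $f$ on an open set $\Theta\subset\mathbb R^p$, put

$$
f^\circ(\theta;v)=\limsup_{\theta'\to\theta,\ t\downarrow0}\frac{f(\theta'+tv)-f(\theta')}t,\qquad
\partial f(\theta)=\{\zeta:\ \zeta\cdot v\le f^\circ(\theta;v)\ \text{for all }v\}.
$$

A change of variable gives $(-f)^\circ(\theta;v)=f^\circ(\theta;-v)$, so $\partial(-f)=-\partial f$. The function $f$ is *regular* if its one-sided derivative $f'(\theta;v)$ always exists and equals $f^\circ(\theta;v)$. The expectation of a random set is the set of expectations of its integrable selections.

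A family of random cost matrices $C_\theta$ satisfies the *integrability assumption* of [FSCF] if each point of $\Theta$ has a neighbourhood $U$, and an integrable random variable $K_U$, such that

$$
\|C_{\theta_1}-C_{\theta_2}\|\le K_U|\theta_1-\theta_2|\qquad\text{for all }\theta_1,\theta_2\in U.\tag{4}
$$

**Theorem 2 (Exchange of gradient and expectation).** *Let $X$ and $Y_\theta$, $\theta\in\Theta$, be compactly supported random $m$-tuples. Assume that $c$ and $\theta\mapsto Y_\theta$ are $C^1$. Let $h\in\{\mathrm{OT},S\}$, and assume (4) for the cost matrices on which $h$ depends. Then*

$$
\partial_\theta\,\mathbb E[h(X,Y_\theta)]=\mathbb E[\partial_\theta h(X,Y_\theta)],
$$

*both expectations are finite, and $\theta\mapsto-\mathbb E[h(X,Y_\theta)]$ is regular.*

For $h=S$ with $\varepsilon>0$, these matrices include $C(Y_\theta,Y_\theta)$, which the notation of [FSCF] leaves implicit. Section B.3 shows that the assumption has to be read in this way.

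## 5. Conclusion

Both guarantees for minibatch UOT have elementary proofs. The deviation bound needs only Jensen's inequality and Hoeffding's lemma, and it holds for any bounded kernel. The gradient identity needs only one envelope formula, applied first to the whole probability space and then to a single outcome.

## References

Ai, J., Chen, Y., Kuželka, O., and Wang, Y. Removing the floor from Hoeffding and Bernstein inequalities for finite-population U-statistics. arXiv:2611.10551, 2026.

Blom, G. Some properties of incomplete U-statistics. *Biometrika*, 63:573–580, 1976.

Clarke, F. H. *Optimization and Nonsmooth Analysis*. SIAM, 1990.

Clémençon, S., Bellet, A., and Colin, I. Scaling-up empirical risk minimization: optimization of incomplete U-statistics. *JMLR*, 17, 2016. arXiv:1501.02629.

Danskin, J. M. *The Theory of Max-Min*. Springer, 1967.

Fatras, K., Zine, Y., Flamary, R., Gribonval, R., and Courty, N. Learning with minibatch Wasserstein: asymptotic and gradient properties. *AISTATS*, 2020.

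Fatras, K., Zine, Y., Majewski, S., Flamary, R., Gribonval, R., and Courty, N. Minibatch optimal transport distances; analysis and applications. arXiv:2101.01792, 2021a.

[FSCF] Fatras, K., Séjourné, T., Courty, N., and Flamary, R. Unbalanced minibatch Optimal Transport; applications to Domain Adaptation. arXiv:2103.03606, 2021b.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

Ke, Z. T. Concentration inequalities for incomplete U-statistics over arbitrary sampling graphs. arXiv:2607.17048, 2026.

Liero, M., Mielke, A., and Savaré, G. Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. *Invent. Math.*, 211:969–1117, 2018.

Maurer, A. Exponential finite sample bounds for incomplete U-statistics. arXiv:2207.03136, 2022.

Rockafellar, R. T. and Wets, R. J.-B. *Variational Analysis*. Springer, 1998.

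Séjourné, T., Feydy, J., Vialard, F.-X., Trouvé, A., and Peyré, G. Sinkhorn divergences for unbalanced optimal transport. arXiv:1910.12958, 2019.

Wang, Y., Guo, Z.-C., and Ramon, J. Learning from networked examples. *Proc. Mach. Learn. Res.*, 76:641–666, 2017.

---

# Supplementary material

**Outline.**

- Section A proves Lemma 1 and recalls two classical inequalities.
- Section B proves the two theorems and discusses assumption (4).

## A. Basic properties

### A.1 Proof of Lemma 1

Replace each entry $\Pi_{ij}$ by $\min(\Pi_{ij},\rho)$. A modified entry equals $\rho\ge a^2$, and a modified row or column still has sum at least $\rho\ge a$. So every argument of $\phi$ or $\psi$ that changes decreases and stays in $[1,\infty)$. Both functions are nondecreasing there, being convex and minimal at $1$. Hence neither $R(\Pi)$ nor $\langle C,\Pi\rangle$ increases, and (1) can be restricted to $Q$.

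The infimum is finite because $R(a\,\mathrm{Id})<\infty$, and it is attained by lower semicontinuity. The Lipschitz bound holds because $|\langle C-C',\Pi\rangle|\le\rho\|C-C'\|$ on $Q$. ∎

### A.2 Two classical inequalities

**Hoeffding's lemma.** If $W$ takes values in an interval of length $M$, then

$$
\mathbb E\,e^{sW}\le e^{s\mathbb EW+s^2M^2/8}\qquad\text{for all }s\in\mathbb R.\tag{5}
$$

Indeed, the second derivative of $s\mapsto\log\mathbb Ee^{sW}$ is the variance of $W$ under a tilted law, so it is at most $M^2/4$. Taylor's formula at $0$ gives (5).

**Chernoff's bound.** If $\mathbb Ee^{\lambda T}\le e^{\lambda^2w/8}$ for all $\lambda\in\mathbb R$, then

$$
\mathbb P\Big(|T|>\sqrt{w\log(2/\delta)/2}\Big)\le\delta.\tag{6}
$$

For $w>0$, Markov's inequality with $\lambda=\pm4t/w$ gives $\mathbb P(|T|>t)\le2e^{-2t^2/w}$. The case $w=0$ follows by letting $w\downarrow0$.

## B. Proofs of the main results

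### B.1 Proof of Theorem 1

Let $q=\lfloor n/m\rfloor$. Shuffle the two samples with independent uniform permutations, and cut $q$ consecutive blocks of length $m$ from each. Let $Z_j$ be the value of $h-E_h$ on the $j$-th pair of blocks. Then:

- **(a)** The variables $Z_1,\dots,Z_q$ are independent and centred, because the shuffled samples still have law $\alpha^{\otimes n}\otimes\beta^{\otimes n}$ and the blocks are disjoint.
- **(b)** Given the data, each $Z_j$ has the law of one summand $h(X_{I_l},Y_{J_l})-E_h$, because the indices of the $j$-th pair of blocks are uniform on $\Gamma$.

The $k$ summands are independent given the data. Hence, for every $\lambda\in\mathbb R$,

$$
\begin{aligned}
\mathbb E\,e^{\lambda(\widetilde h_k^m-E_h)}
&=\mathbb E\Big[\Big(\mathbb E\Big[\frac1q\sum_{j=1}^q e^{\lambda Z_j/k}\,\Big|\,X,Y\Big]\Big)^k\Big]&&\text{by (b)}\\
&\le\mathbb E\Big[\Big(\frac1q\sum_{j=1}^q e^{\lambda Z_j/k}\Big)^k\Big]&&\text{by Jensen's inequality}\\
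&\le e^{\lambda^2M^2/(8k)}\ \mathbb E\,e^{\lambda(Z_1+\dots+Z_q)/q}&&\text{by (5) for a uniform pick among the }Z_j\\
&\le e^{\lambda^2M^2(1/k+1/q)/8}&&\text{by (a) and (5).}
\end{aligned}
$$

In the third line, (5) is applied with $s=\lambda/k$ and with the $q$ numbers $Z_j$ held fixed. Now (6), with $w=M^2(1/k+1/q)$, is (2).

For (3), fix the data and the plans. Then $(\widetilde\Pi_k^m)_{(i)}\mathbf 1$ is the mean of $k$ independent variables in $[0,\mathfrak M]$, each with expectation $(\overline\Pi^m)_{(i)}\mathbf 1$. By (5), inequality (6) applies with $w=\mathfrak M^2/k$. This proves (3) for every dataset and every choice of plans. For plans chosen measurably, integrating over the data gives the unconditional statement. ∎

### B.2 Proof of Theorem 2

We use two standard facts about a bounded, closed, convex subset of a Hilbert space. Every sequence in it has a subsequence converging weakly to a point of the set. A convex, lower semicontinuous function on it is weakly lower semicontinuous.

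For an integrable random matrix $C\ge0$, let $\mathrm{Opt}(C)$ be the set of $Q$-valued random matrices that are almost surely optimal for $C$. Write $\langle\nabla C_\theta,P\rangle=\sum_{i,j}P_{ij}\nabla_\theta(C_\theta)_{ij}\in\mathbb R^p$.

**Lemma 2 (Envelope formula).** *Let $C_\theta\ge0$ be integrable random matrices that are $C^1$ in $\theta$ and satisfy (4). Then $F(\theta)=\mathbb E\,\mathrm{OT}(C_\theta)$ is finite and locally Lipschitz, $-F$ is regular, and*

$$
\partial F(\theta)=\big\{\mathbb E\langle\nabla C_\theta,P\rangle:\ P\in\mathrm{Opt}(C_\theta)\big\}
=\big\{\zeta:\ \zeta\cdot v\ge F'(\theta;v)\ \text{for all }v\big\}.\tag{7}
$$

*Proof.* Lemma 1 and (4) show that $F$ is finite and locally Lipschitz, and (4) shows that $\nabla C_\theta$ is integrable. Let $G$ be the middle set in (7).

*Step 1: limits of optimal plans.* Suppose that $C_r\to C$ in $L^1$ and $P_r\in\mathrm{Opt}(C_r)$. Along a subsequence, $P_r$ converges weakly in $L^2$ to a $Q$-valued $P$. The $P_r$ are uniformly bounded and $L^2$ is dense in $L^1$, so along this subsequence

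$$
\mathbb E\langle A_r,P_r\rangle\to\mathbb E\langle A,P\rangle\qquad\text{whenever }A_r\to A\text{ in }L^1.
$$

The functional $P\mapsto\mathbb ER(P)$ is convex, and lower semicontinuous by Fatou's lemma. It is therefore weakly lower semicontinuous, and
$$\mathbb E[\langle C,P\rangle+R(P)]\le\lim_r\mathbb E\,\mathrm{OT}(C_r)=\mathbb E\,\mathrm{OT}(C).$$
The integrand on the left is at least $\mathrm{OT}(C)$, so $P\in\mathrm{Opt}(C)$.

Taking $C_r\ge0$ with finitely many values, and one optimal plan for each value, shows that $\mathrm{Opt}(C)$ is never empty. Taking $C_r=C_\theta$ shows that $G$ is compact. It is also convex, since $R$ is. Put $\sigma(v)=\min_{\zeta\in G}\zeta\cdot v$.

*Step 2: difference quotients.* Let $\theta_r\to\theta$ and $t_r\downarrow0$. The matrices $\Delta_r=(C_{\theta_r+t_rv}-C_{\theta_r})/t_r$ converge pointwise to $\nabla C_\theta\cdot v$ by the $C^1$ assumption. They converge in $L^1$ by (4) and dominated convergence. Choose $P_r\in\mathrm{Opt}(C_{\theta_r+t_rv})$ and $P_r'\in\mathrm{Opt}(C_{\theta_r})$. Using each plan as a competitor for the other cost gives

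$$
\mathbb E\langle\Delta_r,P_r\rangle\ \le\ \frac{F(\theta_r+t_rv)-F(\theta_r)}{t_r}\ \le\ \mathbb E\langle\Delta_r,P_r'\rangle.\tag{8}
$$

Both outer sequences are bounded. By Step 1, all their limit points have the form $\zeta\cdot v$ with $\zeta\in G$. So the lower limit of the quotient is at least $\sigma(v)$.

When $\theta_r=\theta$, we may take for $P_r'$ a fixed plan attaining $\sigma(v)$, and the quotient then converges to $\sigma(v)$. Thus
$$(-F)^\circ(\theta;v)=(-F)'(\theta;v)=-\sigma(v).$$
Hence $-F$ is regular and $\partial F(\theta)=\{\zeta:\zeta\cdot v\ge\sigma(v)\text{ for all }v\}$. This set equals $G$ by separation, since $G$ is compact and convex. ∎

**Proof of Theorem 2 for $h=\mathrm{OT}$.** Each matrix $C_\theta=C(X,Y_\theta)$ is bounded by compactness of the supports, so Lemma 2 gives finiteness and regularity. Applied on a one-point probability space, the lemma also gives (7) for each function $f_\omega(\theta)=\mathrm{OT}(C_\theta(\omega))$. In particular, all elements of $\partial f_\omega(\theta)$ have norm at most $\rho K_U(\omega)$.

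Each description in (7) now gives one inclusion.

- If $P\in\mathrm{Opt}(C_\theta)$, then $\langle\nabla C_\theta,P\rangle$ is a selection of $\partial f_\omega(\theta)$. Hence $\partial F(\theta)\subset\mathbb E[\partial f_\omega(\theta)]$.
- If $\xi$ is a selection of $\partial f_\omega(\theta)$, then $\mathbb E\xi\cdot v\ge\mathbb Ef_\omega'(\theta;v)=F'(\theta;v)$ for all $v$, by dominated convergence. Hence $\mathbb E\xi\in\partial F(\theta)$. ∎

**Proof of Theorem 2 for $h=S$.** If $\varepsilon=0$, the plan $a\,\mathrm{Id}$ shows that both self-transport terms vanish, so $S=\mathrm{OT}$.

If $\varepsilon>0$, then $R$ is strictly convex on its domain, so optimal plans are unique and $G$ is a single point $\zeta$. By Step 2, the quotient in (8) tends to $\zeta\cdot v$ for all $\theta_r\to\theta$ and $t_r\downarrow0$. This property is preserved by linear combinations. A locally Lipschitz function that has it has generalized gradient $\{\zeta\}$, and its negative is regular.

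Each of the three terms of $S$ has this property for every outcome $\omega$, with some gradient $\zeta_\omega$. By (7), its expectation has it with gradient $\mathbb E\zeta_\omega$. The same therefore holds for $S$. ∎

### B.3 A remark on assumption (4)

For $h=S$ and $\varepsilon>0$, it is not enough to assume (4) for $C(X,Y_\theta)$ alone. Take $m=2$, $\mu=1$ and the squared Euclidean cost on $\mathbb C\simeq\mathbb R^2$. Let $X=(0,0)$ and $Y_\theta=(1,e^{\mathrm iN\theta})$, where $\mathbb P(N>t)=t^{-1/2}$ for $t\ge1$. The matrix $C(X,Y_\theta)$ is constant, so it satisfies (4).

Here $S=\text{const}-\frac12g(N\theta)$, where $g(s)$ is the self-transport cost of $(1,e^{\mathrm is})$. The function $g$ is differentiable and nonnegative, with $g(0)=0$. It is positive on $[1,2]$, because $R$ vanishes only at $uu^\top$, whose transport cost is positive there. For $0<\theta\le1$,
$$\mathbb E\,g(N\theta)\ge\mathbb P(1\le N\theta\le2)\,\min_{[1,2]}g=(1-2^{-1/2})\sqrt\theta\ \min_{[1,2]}g.$$
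So $\mathbb ES$ is not Lipschitz near $0$, although every sample path has derivative zero at $0$.
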